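\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{The least order of flat control for null-curves}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We ask how many derivatives of arbitrary functions are needed in a local real-analytic formula, free of quadratures, for the general null-curve. For Minkowski space $\mathbb{R}^{1,n}$, $n\geq 3$, the least number $p$ satisfies $2n-\sqrt{3n}<p\leq 2n-1$, and $p=4$ for $n=3$. The lower bound holds for every analytic Lorentzian metric. For $\mathbb{R}^{r,s}$ with $r,s\geq 2$ the least number is $1$ if $r=s$ is even, and $2$ otherwise.
\end{abstract}

\textbf{0.} Some underdetermined systems of ordinary differential equations can be solved by a formula
\begin{equation}\label{Sol}
x=g(y,y',\ldots,y^{(p)})\,,
\end{equation}
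where $y$ is a collection of arbitrary functions of the independent variable $\tau$. We call (\ref{Sol}) a \textit{parametrization of order} $p$ if $g$ is real-analytic on some open set, depends on $y^{(p)}$, takes every curve $y$ to a solution, and gives the general solution. The last condition means that for each $k$ the induced map to the $k$-jets of solutions is a submersion at generic points. The number of functions $y$ is not restricted. If $y$ can also be recovered from $x$ and finitely many of its derivatives, the system is called $p$-\textit{flat}, the functions $y$ are its \textit{flat outputs}, and $p$ is the \textit{order of flat control} \cite{FLMR}, \cite{LLS}. All our statements and arguments are local and refer to generic points, where the ranks involved are constant.

An upper bound for the least order needs only one formula, while a lower bound has to deal with all of them. The usual tool is differentiation with respect to the highest derivatives of $y$. It is due to Hilbert \cite{H} and underlies the ruled manifold criterion \cite{R}, \cite{Sl}. Avanessoff and Pomet \cite{AP} obtained lower bounds for a class of systems with three states by studying the relations left when the highest derivatives are eliminated from (\ref{Sol}). We start from the same idea, but continue the elimination through a number of steps that grows with the dimension.

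\vspace{3mm}\textbf{1.} Our subject is the equation of null-curves
\begin{equation}\label{null}
(x',x')=0
\end{equation}
in the space $\mathbb{R}^{r,s}$ with $r$ negative and $s$ positive squares. Its solution without quadratures goes back to Serret and Darboux \cite{Se}, \cite{D}. First-order formulas in four dimensions, complex or of signature $(2,2)$, can be found in \cite{E}, \cite{B}, \cite{M}. The least order was first studied, as far as we know, by Latyshev, Lyakhovich and Sharapov \cite{LLS}. They proved that for $\mathbb{R}^{2,n}$, $n\geq2$, it equals $2$, except that it drops to $1$ for $\mathbb{R}^{2,2}$. For Minkowski space $\mathbb{R}^{1,n}$ they announced the bound $p\geq n$ without proof.

This suggests regarding the least order as a function of the signature. How fast does it grow for Minkowski space, and is $\mathbb{R}^{2,2}$ an isolated exception? It turns out that the growth is twice as fast as the announced bound, and that the exception recurs in every dimension divisible by four.

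\vspace{2mm}\noindent
\textsc{Theorem 1.} \textit{Let $n\geq3$. Every parametrization of the null-curves of an analytic Lorentzian manifold of dimension $n+1$ has order}
$$
p>2n-\sqrt{3n}\,.
$$
\textit{The null-curves of $\mathbb{R}^{1,n}$ admit a flat control of order at most $2n-1$. For $\mathbb{R}^{1,3}$ the least order of flat control is exactly $4$.}

\vspace{2mm}\noindent
\textsc{Theorem 2.} \textit{Let $r,s\geq2$. The least order of a parametrization of the null-curves of $\mathbb{R}^{r,s}$ is $1$ if $r=s$ is even, and $2$ otherwise. It is attained by a rational parametrization with rational flat outputs.}

\vspace{2mm}

The formulas are given in Secs. 2 and 3, and the proof of Theorem 2 is completed in Sec. 4. The main result, the lower bound of Theorem 1, is proved in Secs. 5--9.

\vspace{3mm}\textbf{2.} The bound $2n-1$ comes from the classical method of osculating hyperplanes \cite{Se}, \cite{D}, and we only count the derivatives. For a generic curve $v(\tau)$ in $\mathbb{R}^{n-1}$ put
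$$
u=(1+|v|^2,\;2v,\;1-|v|^2)\,,\qquad \xi=\det(\,\cdot\,,u,u',\ldots,u^{(n-1)})\,.
$$
The value $\xi^{(m)}(u^{(l)})$ is zero for $l+m<n$ and equals, up to sign, the Wronskian of $u$ for $l+m=n$. So the covectors $\xi,\ldots,\xi^{(n)}$ form a basis, and the common kernel of the first $n$ of them is spanned by $u$. Given a function $f$, define $x$ by the linear equations
\begin{equation}\label{SD}
\xi^{(m)}(x)=f^{(m)}\,,\qquad m=0,\ldots,n\,.
\end{equation}
Differentiation gives $\xi^{(m)}(x')=0$ for $m<n$, so $x'$ is proportional to the null vector $u$. Conversely, a generic null-curve determines $v$ through the direction of $x'$, and satisfies (\ref{SD}) with $f=\xi(x)$. Thus $(v,f)$ are flat outputs, and the order is at most $2n-1$.

For $n=3$ one derivative can be saved. The quadrics $Q_\pm=\{(x,x)=\pm1\}$ in $\mathbb{R}^{2,3}$ have constant curvature, so $Q_-$ is locally conformal to $\mathbb{R}^{1,3}$ and $Q_+$ to $\mathbb{R}^{2,2}$. Let $x$ be a null-curve on either quadric with $(x'',x'')>0$. On $Q_-$ this holds for a generic null-curve. The vectors $x',x'',x'''$ are orthogonal to $x$, and they span a space of signature $(1,2)$ because $(x',x'')=0$ and $(x',x''')=-(x'',x'')$. Hence the unit vector $x^*$ orthogonal to $x,x',x'',x'''$ lies on the other quadric.

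The derivative of $x^*$ is orthogonal to $x,x',x'',x^*$, so it equals $\lambda x'$. Here $\lambda\neq0$ when $(x^*,x^{(4)})\neq0$, which is the generic case. Thus $x^*$ is a null-curve whose first three derivatives span the same space as those of $x$, and $x^{**}=x$ for a suitable choice of signs. The null-curves of $Q_+$ are $1$-flat (see \cite{LLS} or Sec. 3), and the duality involves three derivatives. This gives a flat control of order at most $4$ for $\mathbb{R}^{1,3}$.

\vspace{3mm}\textbf{3.} For $r,s\geq2$ equation (\ref{null}) can be written as $x_1'x_2'+x_3'x_4'=K(z')$, where $K$ is a quadratic form in the remaining variables $z$. It is solved by
$$
x_3=\frac{b_1'}{c'}\,,\qquad x_1=b_1-cx_3\,,\qquad x_2=\frac1{c'}\left(\frac{K(z')}{x_3'}-b_2'\right),\qquad x_4=b_2+cx_2\,.
$$
Indeed, $x_1'=-cx_3'$ and $x_4'-cx_2'=K(z')/x_3'$. The flat outputs are $z$, $c=-x_1'/x_3'$, $b_1=x_1+cx_3$ and $b_2=x_4-cx_2$, and the order is at most $2$. This is a rational substitute for the formula with radicals in \cite{LLS}.

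Now let $r=s$ be even. Write $x=(\alpha,\beta)\in\mathbb{R}^r\oplus\mathbb{R}^r$, so that (\ref{null}) reads $\alpha'\cdot\beta'=0$. We use the standard description of maximal null subspaces as graphs of skew-symmetric matrices. For $c=(c_2,\ldots,c_r)$ take the matrix
$$
A(c)=\sum_{i=2}^r c_i\,e_i\wedge e_1+c_2\,(e_3\wedge e_4+\cdots+e_{r-1}\wedge e_r)\,.
$$
It is invertible for $c=(1,0,\ldots,0)$, hence for generic $c$. For arbitrary curves $c(\tau)$ and $b(\tau)\in\mathbb{R}^r$ put
\begin{equation}\label{one}
\alpha=-A(c')^{-1}b'\,,\qquad \beta=A(c)\alpha+b\,.
\end{equation}
Then $\beta'=A(c)\alpha'$, so the curve is null.

The linear map $c\mapsto A(c)\alpha'$ is injective for $\alpha'=e_1$. For generic $\alpha'$ it is therefore an isomorphism onto the hyperplane orthogonal to $\alpha'$. So a generic null-curve determines $c$ rationally from $\beta'=A(c)\alpha'$. Setting $b=\beta-A(c)\alpha$, we get $b'=-A(c')\alpha$, which is (\ref{one}). The system is $1$-flat.

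\vspace{3mm}\textbf{4.} We turn to lower bounds. Let $D$ be the total derivative on the jets of $y$, and let $V_k$ be the distribution spanned by all $\partial/\partial y^{(i)}$ with $i\geq k$. For a map $Z$ defined on jets of finite order, $V_kZ$ denotes the image of $V_k$ under $dZ$. It is the tangent space of the submanifold traced by $Z$ when $y,\ldots,y^{(k-1)}$ are fixed.

\vspace{2mm}\noindent
\textsc{Lemma 1.} \textit{Let $d_k=\dim V_kZ$. If $k\geq1$ and $DZ\in V_kZ$, then $d_{k-1}-d_k\leq d_k-d_{k+1}$.}

\vspace{2mm}
\textit{Proof.} Let $f(Z,y,\ldots,y^{(k-1)})=0$ be independent equations of that submanifold, so that $\ker f_Z=V_kZ$. Differentiating along $V_{k-1}$, we see that $\partial f/\partial y^{(k-1)}$ has rank $d_{k-1}-d_k$. Let $f'$ be the total derivative of $f$ taken with $Z$ frozen. Since $f_ZDZ=0$, we have $f'(Z,y,\ldots,y^{(k)})=0$. It follows that $f'_Z$ annihilates $V_{k+1}Z$ and maps $V_kZ$ onto the image of $\partial f'/\partial y^{(k)}=\partial f/\partial y^{(k-1)}$. $\square$

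\vspace{2mm}
Let (\ref{Sol}) parametrize the null-curves of a manifold $M$. The vector $x'$ is affine in $y^{(p+1)}$ and null for all its values. Consequently,
\begin{equation}\label{top}
V_px+\mathbb{R}x'\quad\mbox{is a totally null subspace.}
\end{equation}
In particular $p\neq0$, because $V_0x=TM$.

Suppose that $p=1$, and put $T=V_1x$, $d=\dim T$, $N=\dim M$. Let $f(x,y)=0$ be the $N-d$ equations of the totally null submanifold $S_y$ traced by $x$ at fixed $y$. Since $V_0x=TM$, the matrix $f_y$ is surjective. Fix $x$ and $y$. Then $y'$ still runs over a submanifold of codimension $d$, and $f_xx'=-f_yy'$. So the classes of $x'$ in $TM/T$ fill a set of dimension at least $N-2d$. By (\ref{top}) they are null vectors of $T^\perp/T$, which is a nondegenerate space of dimension $N-2d$. This is possible only if $N=2d$. Thus the signature is $(d,d)$ and $x'\in T$.

Now deform $S_y$ into $S_{y+\lambda y'}$. The normal field of this deformation is $-f_x^{-1}f'$, and it vanishes at $x$. By the proof of Lemma 1, $f'_x$ maps $T$ onto the image of $f_y$. So the differential of the normal field at $x$ is an isomorphism $T\to TM/T\cong T^*$. It is skew-symmetric, since the deformed submanifolds are totally null as well. Hence $d$ is even. Together with Sec. 3, this proves Theorem 2.

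\vspace{3mm}\textbf{5.} From now on $M$ is Lorentzian of dimension $n+1\geq4$. The plan is as follows. We first show that in any parametrization the null-curve is the edge of regression of a moving hypersurface. This attaches a flag to each point of the curve. Next we prove that the flag depends only weakly on the higher derivatives of $y$. Finally, we count how many independent variations of the curve such a dependence permits.

By (\ref{top}), $V_px=\mathbb{R}x'$. So Lemma 1 applies to $Z=x$ for all $1\leq k\leq p$. As $k$ decreases, $d_k$ grows by at most one at each step, and once it stops growing it never grows again. Since $d_0=n+1$, the number
$$
j=p-n
$$
is non-negative, and the spaces $P_l=V_{p+1-l}\,x$, $l=0,\ldots,n+1$, form a complete flag $P$ in $T_xM$.

Let $F(x,y,\ldots,y^{(j)})=0$ be the equation of the hypersurface $S$ traced by $x$ at fixed $y,\ldots,y^{(j)}$. As $V_jx$ is not tangent to $S$, we may assume that $\partial F/\partial y_1^{(j)}\neq0$. Write $F^{(m)}$ for the total derivatives of $F$ with $x$ frozen, and put $\xi^{(m)}=\partial F^{(m)}/\partial x$. If $F^{(m)}$ vanishes upon substitution of (\ref{Sol}), then $\xi^{(m)}$ annihilates $V_{j+m+1}x=P_{n-m}$. For $m<n$ this space contains $x'$, so $F^{(m+1)}$ vanishes too. Thus
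\begin{equation}\label{env}
F^{(m)}=0\,,\qquad \xi^{(m)}(P_{n-m})=0\,,\qquad \xi^{(m)}\Big(\frac{\partial x}{\partial y_1^{(j+m)}}\Big)=-\frac{\partial F}{\partial y_1^{(j)}}\neq0
\end{equation}
for $m=0,\ldots,n$, the last relation being a derivative of the first. In particular, $\xi,\ldots,\xi^{(n)}$ are independent, and the equations $F=\cdots=F^{(n)}=0$ are locally equivalent to (\ref{Sol}).

\vspace{3mm}\textbf{6.} Fix a generic point $x_0$ and regard $F(x_0,y,\ldots,y^{(j)})=0$ as a differential equation for $y$. Let $\mathcal{E}$ be its infinite prolongation. As coordinates on $\mathcal{E}$ we take $y_1,\ldots,y_1^{(j-1)}$ and all derivatives of the remaining components $w$ of $y$. By Sec. 5, $\mathcal{E}$ projects onto the fibre $g=x_0$ in the space of $p$-jets. So $P$ is a function on $\mathcal{E}$ with values in the flags of the fixed space $T_{x_0}M$. In this section and the next we work on $\mathcal{E}$.

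Here $\xi^{(m)}=D^m\xi$. If $u$ spans $P_1$, it follows from (\ref{env}) that $\xi^{(m)}(D^lu)$ is zero for $l+m<n$ and nonzero for $l+m=n$. Therefore
$$
P_l=\mathrm{span}(u,Du,\ldots,D^{l-1}u)\,.
$$
For $1\leq l\leq n$ the derivative $DP_l\in\mathrm{Hom}(P_l,T_{x_0}M/P_l)$ has rank one, with kernel $P_{l-1}$ and image $P_{l+1}/P_l$. Since $u$ is null and $u^\perp/P_1$ is Euclidean,
\begin{equation}\label{pos}
(u,Du)=0\,,\qquad (u,D^2u)=-(Du,Du)<0\,.
\end{equation}

The \textit{order} of a function on $\mathcal{E}$ is the least $k\geq j$ such that the function does not depend on $w^{(i)}$ for $i>k$. Let $q_l$ be the order of $P_l$. Then $q_n=j$. Also $|q_{l+1}-q_l|\leq1$, because $P_l$ and $DP_l$ determine $P_{l\pm1}$. Choose a generic constant vector $v$ and put $\partial_k=v\cdot\partial/\partial w^{(k)}$ for $k\geq j$. Then
\begin{equation}\label{com}
[\partial_k,D]=\partial_{k-1}\quad (k>j)\,,
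\end{equation}
and $\partial_{q_l}P_l\neq0$ whenever $q_l>j$.

\vspace{2mm}\noindent
\textsc{Lemma 2.} \textit{We have $q_1=j$. Each maximal interval of indices $l$ with $q_l>j$ has the form $|l-a|<H$, and on it $q_l=j+H-|l-a|$.}

\vspace{2mm}
We call $a$ a \textit{peak} of size $H$. The lemma implies that $H<a$, and that the sizes of all peaks add up to at most $(n-1)/2$.

\vspace{2mm}
\textit{Proof.} Suppose that $P_{l-1}$, $P_l$ and a vector $z\in P_{l-1}$ have order at most $k$. Applying $\partial_{k+1}$ to $Dz\in P_l$, we get
\begin{equation}\label{hor}
\partial_kz\in P_l\,.
\end{equation}

(A) \textit{If $q_{l-1}>q_l$, then $q_{l+1}\leq q_l$ and, for $l\geq3$, $q_{l-2}\neq q_{l-1}$.}

Put $k=q_{l-1}$. Along $\partial_k$ the maps $DP_l$ form an affine pencil of rank one. Such a pencil has a constant kernel or a constant image. The kernel $P_{l-1}$ moves, so the image is constant and $q_{l+1}\leq q_l$. Moreover, $P_{l-1}$ runs through a pencil of hyperplanes in $P_l$. The axis of this pencil is constant and equals the kernel of $\partial_kP_{l-1}$. If $q_{l-2}=k$, then the axis is $P_{l-2}$ by (\ref{hor}), which contradicts $\partial_kP_{l-2}\neq0$.

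(B) \textit{If $q_{l+1}>q_l>j$, then $l>1$ and $q_{l-1}<q_l$.}

Put $k=q_l$. By (A), we have to exclude two cases: $l=1$, and $l>1$ with $q_{l-1}=k$. In both we choose a vector $e\in P_l\setminus P_{l-1}$ of order at most $k$. In the first case $e=u$. In the second, using (\ref{hor}), we take $e=\partial_kz$ with $z\in P_{l-1}$ of order $k$. Put
$$
\eta=\partial_ke\,,\qquad\theta=\partial_{k-1}e\,,\qquad\zeta=\partial_k\eta\,.
$$
The vector $D^ie$ has order at most $k+i$, and (\ref{com}) gives
\begin{equation}\label{der}
\partial_{k+i}D^ie=\eta\,,\qquad \partial_{k+i-1}D^ie=iD\eta+\theta\,.
\end{equation}
Since $P_{l+1}=P_l+\mathbb{R}De$ has order $k+1$, we have $\eta\notin P_{l+1}$. Applying $\partial_{k+n-l}$ to $\xi(D^{n-l}e)=0$, we find $\eta\in P_n$. So there is $c\geq2$ with $l+c\leq n$ such that
$$
L:=P_{l+c}=P_{l+c-1}\oplus\mathbb{R}\eta\,,\qquad D\eta\notin L\,.
$$
Expand $\eta$ in $De,\ldots,D^ce$ modulo $P_l$ and apply $\partial_{k+c-1}$, which preserves $\eta$ and $P_l$. By (\ref{der}),
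$$
X:=cD\eta+\theta\in L\,.
$$
Hence $iD\eta+\theta\notin L$ for $i\neq c$.

Next expand $X$ in $\eta,De,\ldots,D^{c-1}e$ modulo $P_l$. Suppose that the last vector $D^ie$ occurring in this expansion has $i\geq3$. As $X$ has order at most $k+1$, applying $\partial_{k+i-1}$ gives $iD\eta+\theta\in L$, which is false. Thus
$$
X\in Q+\mathbb{R}Y\subset L\,,\qquad\mbox{where}\quad Q=P_{l+1}+\mathbb{R}\eta\,,\quad Y=D^2e\,.
$$
Now move along $\partial_{k+1}$, with parameter $\rho$. The space $Q$ and the vectors $e,\eta,\theta,\zeta$ stay constant, while
$$
\frac{d}{d\rho}De=\eta\,,\qquad\frac{d}{d\rho}D\eta=\zeta\,,\qquad\frac{dY}{d\rho}=2D\eta+\theta\,.
$$
So $X$ and $Y$ are polynomials in $\rho$ of degree at most one and two.

Let $l=1$. Then $Q\subset u^\perp$, and $Du$, $\eta$ are independent in the Euclidean space $u^\perp/P_1$. So $(u,X)=-c(Du,\eta)$ has degree one in $\rho$, while $(u,Y)=-(Du,Du)$ has degree two and no real roots. These polynomials are coprime, and $(u,X)Y\equiv(u,Y)X$ modulo $Q$. Hence $Y\equiv(u,Y)Y_0$ with a constant vector $Y_0$. Then $2D\eta+\theta=dY/d\rho\in L$, so $c=2$. But in this case $Y\in L=Q\subset u^\perp$, contrary to (\ref{pos}).

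Let $l>1$. Write $Dz=\rho e+z_1$ with $z_1\in P_{l-1}$. Applying $\partial_{k+1}$ gives $\partial_{k+1}\rho=1$, so this coefficient can serve as our parameter. Applying $\partial_k$ twice and using (\ref{hor}), we get $D\eta+2\theta\equiv\rho\zeta$ modulo $Q$. Therefore
$$
X\equiv c\rho\zeta+(1-2c)\theta\,,\qquad \frac{dY}{d\rho}\equiv2\rho\zeta-3\theta\,.
$$
Suppose that $\zeta$ and $\theta$ are dependent modulo $Q$. Then $X\in L$ is congruent to a multiple of $D\eta\notin L$, so $X\equiv0$ for all $\rho$. This gives $\zeta\equiv\theta\equiv0$ and $D\eta\in Q$, which is false. So $\zeta$ and $\theta$ are independent modulo $Q$. Now $Y$ is proportional to $X$ modulo $Q$ and has leading term $\rho^2\zeta$, whence $Y\equiv(\rho/c+\mathrm{const})X$. Comparing the coefficients of $\theta$ in $dY/d\rho$ gives $(1-2c)/c=-3$, that is, $c=-1$. This contradiction proves (B).

A run of two or more equal values $q_l>j$ must end, because $q_n=j$. By (A) it cannot end with a step down, and by (B) it cannot end with a step up. So there are no such runs. By (\ref{pos}), $P_1$ is the radical of $P_2$, so $q_1\leq q_2$. If $q_1>j$, then $q_1<q_2$, contrary to (B). Finally, (B) excludes local minima greater than $j$. The lemma follows. $\square$

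\vspace{3mm}\textbf{7.} Let $\mathcal{G}$ be the space of variations of the flag $P$ produced by vectors $\delta\in V_{j+1}$ with $\delta x=0$. On $\mathcal{E}$ these are the variations of $w^{(k)}$, $k>j$. They fix $P_n$. Take any basis $e_1,\ldots,e_n$ adapted to the flag. A variation is described by its \textit{entries} $M_l^b$, $l<b\leq n$, where $M_l^b$ is the component of $\delta e_l$ along $e_b$. We call $b-l$ the \textit{height} of the entry.

\vspace{2mm}\noindent
\textsc{Lemma 3.} \textit{We have $\dim\mathcal{G}\leq(n-1)/2$. An entry $M_l^b$ vanishes on $\mathcal{G}$ unless there is a peak $a$, of size $H$, such that}
$$
a-H<l<b\leq a+H\,,\qquad b-l\leq H\,.
$$
\textit{In that case $M_l^b$ coincides on $\mathcal{G}$ with a linear combination of the entries $M_a^c$ with $b-l\leq c-a\leq H$.}

\vspace{2mm}
\textit{Proof.} If $l\leq c<b$ and $q_c=j$, then $P_c$ is fixed and $M_l^b=0$. So only the blocks $a-H<l<b\leq a+H$ remain. Fix one of them and put $q=j+H$.

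A variation of $w^{(q)}$ fixes $P_{a-1}$ and $P_{a+1}$, so it moves $P_a$ in the direction of $DP_a$. Lemma 1 holds on $\mathcal{E}$ for $k>j$, with the same proof. Applied to $Z=P_a$, it shows that the space $\mathcal{G}_a$ of variations of $P_a$ induced by $\mathcal{G}$ has dimension at most $H$.

Consider the one-forms $\psi_l^b=\xi^{(n+1-b)}(dD^{l-1}u)$, $l<b$. Up to a nonzero factor and entries of greater height, $\psi_l^b$ is the entry $M_l^b$. We have $D\psi_l^b=\psi_{l+1}^b+\psi_l^{b-1}$, and so
$$
D^{b-l-1}\psi_l^b=\sum_{c=l}^{b-1}\binom{b-l-1}{c-l}\,\psi_c^{c+1}\,.
$$
The form $\psi_c^{c+1}$ is a component of $dP_c$, so it contains no $dw^{(k)}$ with $k>q_c$. Within our block, $dw^{(q)}$ occurs in $\psi_a^{a+1}$ and in no other $\psi_c^{c+1}$. Further, if the highest differential in a form is $dw^{(k)}$, $k>j$, then $D$ turns it into $dw^{(k+1)}$ with the same coefficient.

For $i=1,\ldots,H$ let $M_{(i)}$ be the block of the variation $\partial_{q+1-i}P$. The preceding remarks show that all entries of $M_{(i)}$ of height greater than $i$ vanish, while its entries of height $i$ with $l\leq a<b$ are nonzero. Hence the $M_{(i)}$ induce a basis of $\mathcal{G}_a$. Moreover, every element of $\mathcal{G}_a\subset\mathrm{Hom}(P_a,P_n/P_a)$ of rank $i$ has kernel $P_{a-i}$ and image $P_{a+i}/P_a$.

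Now $\mathcal{G}_a$ is the tangent space of the submanifold traced by $P_a$ when the $w^{(k)}$, $k>j$, vary. So the spaces $P_{a\pm i}$, $i\leq H$, are functions on this submanifold, and a variation that fixes $P_a$ has zero block. Thus the blocks of the elements of $\mathcal{G}$ are exactly the combinations of $M_{(1)},\ldots,M_{(H)}$. An entry of height $h$ involves only the coefficients of the $M_{(i)}$ with $i\geq h$. These coefficients are found from the entries $M_a^{a+i}$, $h\leq i\leq H$, by solving a triangular system. Finally, $\dim\mathcal{G}$ is at most the sum of the sizes of the peaks. $\square$

\vspace{2mm}
Near a generic $p$-jet of $y$ the peaks and their sizes are constant, also when $x_0$ varies. For an analytic adapted basis, the coefficients in Lemma 3 are analytic there.

\vspace{3mm}\textbf{8.} We return to the space of all jets of $y$. By (\ref{env}), for every curve $y$ and the corresponding null-curve $x$,
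\begin{equation}\label{contact}
F^{(m)}\big(x(\sigma),y(\tau),\ldots,y^{(j+m)}(\tau)\big)=O\big((\sigma-\tau)^{n+1-m}\big)\,,\qquad m=0,\ldots,n\,.
\end{equation}
Let $d_y$ be the differential with $x$ frozen. For $l+m\leq n$ define the one-forms
$$
\Psi_{l,m}=\frac{\partial^l}{\partial\sigma^l}\Big|_{\sigma=\tau}\,d_yF^{(m)}\big(x(\sigma),y(\tau),\ldots,y^{(j+m)}(\tau)\big)\,.
$$
They involve higher derivatives of $F$ with respect to $x$. Nevertheless, on $V_{j+1}$ they are controlled by the point and the flag alone.

\vspace{2mm}\noindent
\textsc{Lemma 4.} \textit{If $\delta\in V_{j+1}$ satisfies $\delta x=0$ and $\delta P=0$ at a generic jet, then all $\Psi_{l,m}(\delta)$ vanish at that jet.}

\vspace{2mm}
\textit{Proof.} Let $t_l$, $l=1,\ldots,n$, be the increment of $y_1^{(p+1-l)}$, and keep all other jet coordinates fixed. By (\ref{env}), the map $t\mapsto x(t)$ is a chart on $S$, and at every $t$ the flag $P$ is the coordinate flag of this chart. Extend $\delta$ to a vector field with constant coefficients, and let $\Xi^b(t)$ be the components of $\delta x$ in the chart. At every $t$ the vector $\delta-\sum\Xi^b\partial/\partial t_b$ belongs to $V_{j+1}$ and fixes $x$. The variation of the flag that it produces has entries
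$$
M_l^b(t)=\frac{\partial\Xi^b}{\partial t_l}\,,\qquad l<b\,.
$$
So these functions obey Lemma 3. By hypothesis, they vanish at $t=0$, as do the $\Xi^b$.

Give $t_l$ the weight $l$, and let $\mathrm{wt}$ denote the least weight of a monomial in a Taylor series. We claim that $\mathrm{wt}\,M_l^b\geq b-l$ for all entries. Otherwise the minimum $\nu$ of $\mathrm{wt}\,M_l^b-(b-l)$ is negative. By Lemma 3 it is attained at an entry $M_a^b$, where $a$ is a peak of size $H\geq b-a$. Thus $\Xi^b$ contains a monomial of weight $b+\nu$ divisible by $t_a$. Since $M_a^b(0)=0$, the monomial is divisible by $t_at_l$ for some $l$, and $a+l\leq b+\nu<b$. It follows that $l<H<a<b$ and that $M_l^b$ is a nonzero entry of height $b-l>a>H$. This contradicts Lemma 3.

The claim and the condition $\Xi^b(0)=0$ give $\mathrm{wt}\,\Xi^b\geq b$. Complete $t$ to coordinates on $M$ by $t_{n+1}=F$, of weight $n+1$. Here and below the $y$-arguments of $F^{(m)}$ are those of the given jet. By Sec. 5,
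$$
S_l:=\{t_{l+1}=\cdots=t_{n+1}=0\}=\{F=\cdots=F^{(n-l)}=0\}\,.
$$
So (\ref{contact}) implies $t_b(x(\sigma))=O((\sigma-\tau)^b)$. Applying $\delta$ to the identity $F^{(m)}=0$, we see that the function $d_yF^{(m)}(\delta)$ on $M$ equals $-\xi^{(m)}(\Xi)$ on $S_{n-m}$. By (\ref{env}), this is a combination of the $\Xi^b$ with $b>n-m$. The equations of $S_{n-m}$ also have weights greater than $n-m$. Hence $d_yF^{(m)}(\delta)$ is $O((\sigma-\tau)^{n-m+1})$ along $x(\sigma)$, as required. $\square$

\vspace{3mm}\textbf{9.} It remains to count. Put $k=2n-p=n-j$. We may assume that $k\geq1$. Let $\mathcal{A}_i$ be the span of the forms $\Psi_{l,m}$, $l+m\leq i$, over the field of meromorphic functions of the jets. Since $D\Psi_{l,m}=\Psi_{l+1,m}+\Psi_{l,m+1}$ for $l+m<n$, we have
$$
D^{j+1}\mathcal{A}_{k-1}\subset\mathcal{A}_n\,.
$$

Every nonzero one-form has a highest term $\gamma\cdot dy^{(i)}$ with $i\geq0$, and $D^{j+1}$ turns this term into $\gamma\cdot dy^{(i+j+1)}$. Choose a basis of $\mathcal{A}_{k-1}$ whose highest terms are independent. The images of its elements under $D^{j+1}$ then remain independent after restriction to $V_{j+1}$. By Lemma 4, they all vanish on a subspace of $V_{j+1}$ of codimension $n+\dim\mathcal{G}$. So Lemma 3 gives
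\begin{equation}\label{count}
\dim\mathcal{A}_{k-1}\leq\frac{3n-1}{2}\,.
\end{equation}

On the other hand, varying (\ref{contact}) shows that
$$
\Psi_{l,m}\equiv-\xi^{(m)}(dx^{(l)})\quad\mbox{modulo}\quad dx,\ldots,dx^{(l-1)}\,.
$$
We now use the assumption that (\ref{Sol}) is the general solution. It implies that the components of $dx$ are independent. For $l\geq1$ it implies that, modulo $dx,\ldots,dx^{(l-1)}$, the components of $dx^{(l)}$ satisfy the single relation $(x',dx^{(l)})\equiv0$. The covectors $\xi,\ldots,\xi^{(n-3)}$ annihilate $P_3$, whereas $(x',\,\cdot\,)$ does not, by (\ref{pos}). Hence the forms $\Psi_{l,m}$ with $l+m\leq n-1$ are independent once $\Psi_{1,n-2}$ is omitted.

If $k=n$, then (\ref{count}) gives $n(n+1)-2\leq3n-1$, which is false for $n\geq3$. So $k<n$ and $\dim\mathcal{A}_{k-1}=k(k+1)/2$. We arrive at
\begin{equation}\label{final}
k(k+1)\leq3n-1\,,
\end{equation}
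and therefore $p>2n-\sqrt{3n}$. For $n=3$ this means $p\geq4$. Together with Sec. 2, this proves Theorem 1.

\vspace{3mm}
\textsc{Remark 1.} Theorem 1 determines the least order for $\mathbb{R}^{1,n}$ asymptotically, but we do not know its exact value for any $n\geq4$. By (\ref{final}), for $\mathbb{R}^{1,4}$ it is $6$ or $7$. For a curved metric the theorem does not assert that a parametrization exists.

\textsc{Remark 2.} A twistor formula for $\mathbb{R}^{1,3}$ containing third derivatives is quoted in \cite[Remark 1]{LLS}. By Theorem 1, no such formula can be a real parametrization of order three in the sense of Sec. 0, where the derivatives of all arbitrary functions are counted. Formula (\ref{SD}) with $n=3$ illustrates the distinction. It contains three derivatives of $f$, but its coefficients contain five derivatives of $v$.

\textsc{Remark 3.} The proof of Theorem 2 works equally well for holomorphic curves. Thus the null-curves of $\mathbb{C}^N$, $N\geq3$, have a holomorphic parametrization of order one exactly when $N$ is divisible by four. In these dimensions the real part of (\ref{one}), written in orthonormal coordinates, represents the generic minimal surface in $\mathbb{R}^N$ by $N-1$ holomorphic functions and their first derivatives.

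\end{document}
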